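# Learning Activation Mixtures in Wide Bayesian Neural Networks: Identifiability, Optimal Designs and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the activation mixture and prior scales of an infinitely wide shallow Bayesian neural network (BNN) can be learned from $n$ noisy values of one realization. The mixture contains a ReLU or leaky ReLU and finitely many smooth activations, at least one of them bounded. For inputs in a ball of radius $R$ in fixed dimension $d\ge2$, the minimax mean squared error over all estimators and all adaptive designs has order $\min(R,n^{1/d})^{-(d-1)}$. For unrestricted inputs, we find its order with constants independent of both $n$ and $d$. When $n$ is polynomial in $d$, a stratified design attains error $O(1/n)$, whereas uniform sampling on a sphere needs $n\gg d^{1+M/2}$ observations for consistency with $M$ smooth activations. We also classify the equivalent Gaussian measures in the model. On a bounded domain, the equivalence class is determined by two combinations of the kernel parameters, and no mixing weight can be estimated consistently.

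## 1 Introduction

The Gaussian process (GP) limit of a wide BNN has a few hyperparameters, each describing a feature of the network. Araújo and Gonçalves (2026) add the choice of activation to this list. They mix the kernels of tanh, sigmoid, ReLU and leaky ReLU, and fit the mixing weight of a reduced two-component kernel. They prove that this kernel determines its parameters, and they argue heuristically that recovery from data depends on the radial and angular spread of the inputs.

A data set, however, contains noisy values of only one draw from the GP. To interpret a fitted mixture, one must know which parameters that draw determines, where it should be observed, and how many observations are needed.

We answer these three questions. First, we obtain matching upper and lower bounds for the estimation error under the best design, with no logarithmic gap. Second, we determine the identifiable parameters on bounded domains and on the whole space. Third, we show that common independent designs are far from optimal. Finally, we construct a nonadaptive design and an estimator that attain the optimal rate.

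Section 2 states the main theorem. Section 3 treats identifiability, Section 4 describes the estimator, and Section 5 concludes. Complete proofs are in Appendix A.

### 1.1 Background and Related Work

The GP limit is due to Neal (1996), and the erf and ReLU kernels were computed by Williams (1997) and Cho and Saul (2009). Bach (2017) and Holzmüller and Schölpple (2025) relate the smoothness of an activation to the reproducing kernel Hilbert space (RKHS) of its kernel. These works do not concern estimation of the kernel.

In spatial statistics, estimability from one realization is studied through equivalence of Gaussian measures (Stein, 1999; Zhang, 2004; Anderes, 2010). The closest qualitative result is that of Chen et al. (2023): the roughest component of a Matérn mixture can hide the others. Together with Bach's description of the ReLU space, it suggests the bounded-domain obstruction proved here. Fixed-domain rates with noise are studied by Tang, Zhang and Banerjee (2021) for the Matérn kernel. Qaqish, Banerjee and Li (2026) obtain minimax rates for the squared exponential kernel.

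Zhu and Stein (2005) and Bachoc (2014) study how the design affects covariance estimation. These statistical results concern stationary kernels in fixed dimension. Our rates come from the nonstationarity of neural kernels, which makes the optimal domain grow with $n$. To our knowledge, no minimax rate was previously known for the hyperparameters of such a kernel.

Several tools are borrowed. The estimator combines quadratic variations (Istas and Lang, 1997) with projection U-statistics (Laurent, 1996). The lower bound uses the van Trees inequality (Gill and Levit, 1995). It also uses a split into low-rank and small-variance parts, familiar from bounds on information gain (Vakili, Khezeli and Picheny, 2021; see also Janz, Akhavan and Tsybakov, 2026).

## 2 Minimax rates for the mixed kernel

### 2.1 Model: one realization of a wide BNN

Let $d\ge2$. For independent $a\sim\mathcal N(0,\sigma_a^2)$ and $u\sim\mathcal N(0,\sigma_u^2I_d)$, put
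$$K_h(x,x')=\mathbb E[h(a+u\cdot x)\,h(a+u\cdot x')].$$
The block construction of Araújo and Gonçalves has limiting kernel
$$\sigma_b^2+\sigma_v^2\Big[w_0K_{\max(z,\alpha z)}+\sum_{m=1}^Mw_mK_{h_m}\Big],\qquad 0\le\alpha<1,\quad \sum_{m=0}^M w_m=1.$$
We have $\max(z,\alpha z)=\frac{1+\alpha}2z+\frac{1-\alpha}2|z|$, and the cross terms vanish under $(a,u)\mapsto(-a,-u)$. The kernel therefore has the form
$$K_\theta(x,x')=\gamma_0+\gamma_1\,x\cdot x'+\sum_{m=0}^M\tau_mK_{h_m}(x,x'),\qquad h_0(z)=|z|, \tag{1}$$
with $\tau_0=\sigma_v^2w_0(1-\alpha)^2/4$ and $\tau_m=\sigma_v^2w_m$ for $m\ge1$. A mixture containing both ReLU and leaky ReLU has the same form.

We observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $f\sim\mathcal{GP}(0,K_\theta)$ and the errors are independent $\mathcal N(0,\sigma_\epsilon^2)$ variables. A *design* chooses each $x_i$ measurably from the earlier observations and independent randomness.

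The target and the full parameter are
$$\psi=(\sigma_a,\sigma_u,\tau_0,\dots,\tau_M)\in\Psi,\qquad \theta=(\psi,\gamma_0,\gamma_1,\sigma_\epsilon^2)\in\Theta.$$
Each coordinate ranges over a nondegenerate compact interval in $(0,\infty)$. Theorem 3.1 shows that $\gamma_0,\gamma_1$ cannot be estimated consistently in any fixed dimension. Define
$$\mathcal R(n,d,R)=\inf_{\text{designs with }|x_i|\le R}\ \inf_{\hat\psi}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta|\hat\psi-\psi|^2 .$$

### 2.2 Regularity conditions

We assume throughout that $M\ge1$ and:

**(A1)** $h_1'',\dots,h_M''$ are Schwartz functions, and $h_1$ is bounded.

**(A2)** The functions $\Gamma_m(z,z')=h_m''(z)h_m''(z')+h_m''(-z)h_m''(-z')$, $1\le m\le M$, are linearly independent.

These conditions hold for any selection from tanh, sigmoid, erf, softplus, SiLU and GELU that includes one of the first three. Indeed, each second derivative is even or odd, so $\Gamma_m=2h_m''\otimes h_m''$. The second derivatives are linearly independent because those of equal parity have tails of different orders. Condition (A2) is necessary for consistent estimation (Remark A.6).

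Positive constants $c,C$ depend only on $\Theta$ and the activations. A subscript $d$ allows dependence on the dimension.

### 2.3 General rate theorem

Let $d_\ell$ be the dimension of the spherical harmonics of degree $\ell$ on $S^{d-1}$. For $L\ge0$, set
$$D_L=\sum_{\ell\le L}d_\ell=\binom{L+d-1}{d-1}+\binom{L+d-2}{d-1},\qquad \rho_L=\sqrt{\frac{(L+1)(L+d-1)}{d-1}}.$$
Let $L_*$ be the largest $L$ with $\rho_LD_L\le n$, and put $r_*=\rho_{L_*}$. With absolute constants,
$$r_*\asymp\begin{cases}\sqrt{1+\dfrac{\log n}{\log(ed/\log n)}},&3\le n\le e^d,\\[3mm] \sqrt d\;n^{1/d},&n\ge e^d.\end{cases}\tag{2}$$

**Theorem 2.1 (Minimax rate over all designs).** *Let $d\ge2$ and $n\ge1$.*

*(i) With constants independent of $n$ and $d$,*
$$c\,\frac{r_*}n\le\mathcal R(n,d,\infty)\le\mathcal R(n,d,Cr_*)\le C\,\frac{r_*}n .$$

*(ii) For $1\le R\le\infty$,*
$$\mathcal R(n,d,R)\asymp_d\min(R,n^{1/d})^{-(d-1)} .$$

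*Nonadaptive designs attain the upper bounds. The lower bounds hold for estimating $\tau_1$ alone, with every other parameter known.*

In fixed dimension the optimal error is thus $n^{-(d-1)/d}$, and attaining it requires inputs of norm of order at least $n^{1/d}$. If $n\le d^k$ for fixed $k$, the optimal error is of order $1/n$, and a radius independent of $d$ suffices.

**Proof sketch.** At distance $r$ from the origin, a fraction of order $1/r$ of the neurons lie in the nonlinear range of their activation. A second difference of $f$ therefore has variance of order $1/r$, and about $r$ replicates are needed to see it through the noise. The sphere of radius $\rho_L$ carries about $D_L$ effectively independent differences, which suggests the balance $\rho_LD_L\approx n$. Denser sampling inside a fixed ball adds little, because the ReLU component hides the smooth components at fine scales. The full proof is in Appendices A.1–A.7.

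## 3 Identifiability from one realization

### 3.1 Equivalent Gaussian measures

Write $P_\theta^{\mathcal X}$ for the law of the noiseless process on $\mathcal X$.

**Theorem 3.1 (Classification).**

*(i) If $\mathcal X$ is bounded with nonempty interior, then $P_\theta^{\mathcal X}$ and $P_{\theta'}^{\mathcal X}$ are equivalent if and only if $\theta,\theta'$ have the same values of $\tau_0\sigma_a^2$ and $\tau_0\sigma_u^2$.*

*(ii) If $\mathcal X=\mathbb R^d$, they are equivalent if and only if $\psi=\psi'$.*

*Otherwise they are mutually singular.*

**Proof idea.** On a bounded set, the smooth components almost surely belong to the Cameron–Martin space of the remaining components. The two invariants are read from a quadratic variation. See Appendix A.8.

The reduced kernel of Araújo and Gonçalves has $M=1$, $h_1(z)=\operatorname{erf}(\sqrt\pi z/2)$ and $w=w_1$.

**Corollary 3.2 (The reduced mixed kernel).** *Let its parameters range over a nondegenerate compact box in the interior of their domain.*

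*(i) In fixed dimension and with bounded inputs, none of $\sigma_a^2,\sigma_u^2,\sigma_b^2,\sigma_v^2,w,\alpha$ has a consistent estimator.*

*(ii) With unrestricted inputs, this remains true of $\sigma_b^2,\sigma_v^2,w,\alpha$.*

*(iii) If instead $\alpha$ is known, as for ReLU, the minimax error for $w$ satisfies both parts of Theorem 2.1.*

In particular, stable numerical estimates of $w$ on a fixed cube cannot reflect statistical consistency.

### 3.2 Independent input designs and practical identifiability

**Proposition 3.3.** *Every estimator has worst-case mean squared error for $\psi$ at least*

*(i) $c_R/(1+n^2d^{-M-2})$ for independent uniform inputs on a sphere of fixed radius $R$ about the origin, where $c_R$ is independent of $n,d$;*

*(ii) $c_d(\log n)^{-(d-1)/2}$ for $n\ge2$ independent standard Gaussian inputs.*

**Proof idea.** Independent directions are nearly orthogonal, so only the diagonal and the first Taylor coefficients of the kernel are visible, as in El Karoui (2010). We perturb the parameters without changing these quantities. Gaussian inputs, in turn, reach only radius about $\sqrt{\log n}$. See Appendix A.8.

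With tanh and sigmoid both present, spherical sampling therefore needs $n\gg d^2$. The design below is consistent whenever $n\to\infty$, however fast $d$ grows.

## 4 Estimation via stratified designs

### 4.1 The design

A *second difference* is a signed measure $\delta_{p+q}-2\delta_p+\delta_{p-q}$ on $\mathbb R^2$ whose segment $[p-q,p+q]$ avoids the axis $\{0\}\times\mathbb R$. A *stencil* is a finite linear combination of second differences.

We use a finite list of stencils and a constant $\kappa\ge4$. Given $L\ge0$ and $N\ge2$, put
$$r=\kappa\rho_L,\qquad x_p=rp_1e_1+p_2e_2\in\mathbb R^d.$$
Draw independent Haar matrices $Q_1,\dots,Q_N\in O(d)$. For every point $p$ of every stencil, observe $Q_ix_p$ in two batches of $\lceil\rho_L\rceil$ replicates. The inputs lie on a bounded number of concentric spheres of radius at most $C\rho_L$.

### 4.2 The estimator

For a stencil $\nu=\sum_pc_p\delta_p$, define
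$$V(Q)=\sqrt r\sum_pc_pf(Qx_p).$$
Let $V_i$ and $V_i'$ be the versions of $V(Q_i)$ computed from the two batch means.

Let $\mathcal L\subset L^2(O(d))$ be the span of the functions $Q\mapsto Y(Qx_p/|x_p|)$, where $Y$ is a spherical harmonic of degree at most $L$. Let $Z(Q,Q')$ be the kernel of the orthogonal projection onto $\mathcal L$. Set
$$T^\nu=\frac1N\sum_iV_iV_i'-\frac1{N(N-1)}\sum_{i\ne j}Z(Q_i,Q_j)V_iV_j .$$
The second term removes the low harmonics, which cause the dependence between distant clusters.

Collect these statistics in a vector $T$. Its mean is a function $\mu(\psi)$ of $\psi$ alone. Let $\hat\psi$ be a measurable minimizer of $|T-\mu(\cdot)|$ over $\Psi$.

**Proposition 4.1.** *The stencils and $\kappa$ can be chosen, depending only on $\Theta$ and the activations, so that for all $d,L,N$,*
$$\sup_{\theta\in\Theta}\mathbb E_\theta|\hat\psi-\psi|^2\le C\Big(\frac1N+\frac{D_L}{N^2}+\frac1{D_{L+1}}\Big).$$

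**Proof idea.** As $r\to\infty$, the variances of the stencils have limits that do not depend on $d$, and finitely many of them determine $\psi$ stably. An uncertainty inequality on the sphere shows that removing the low harmonics preserves this property. See Appendices A.5–A.6.

## 5 Conclusion

The smooth components of an activation mixture can be learned from one realization. In fixed dimension this requires an expanding domain, and in high dimension it is much easier with structured inputs. Adaptive sampling does not improve the rate.

The results assume a correctly specified infinite-width model with $d\ge2$. The stencils are selected by compactness, so the constants are not explicit. The matching lower bound comes from the bounded activations; we do not determine the best rate for every coordinate separately. It remains open whether the MAP estimator, or its Nyström approximation, attains the same rate.

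## Appendix A. Technical details and proofs

### A.1 Spherical harmonics and pre-activation moments

Spheres and $O(d)$ carry their invariant probability measures. The sequence $d_\ell$ is nondecreasing. From this and the definition of $\rho_L$, for $J\le L$,
$$D_J\le\tfrac{J+1}{L+1}D_L,\qquad \rho_J\ge\tfrac{J+1}{L+1}\rho_L,\qquad 1\le\rho_L\le L+1.\tag{3}$$

Let $\Pi_L$ be the projection onto degrees at most $L$, acting on the direction of $x$. On $h(a+u\cdot x)$ it may equally act on the direction of $u$, since both operations truncate the same zonal expansion. Norms of functions of $(a,u)$ are taken in $L^2$ of the prior.

Write $x=t\omega$ with $|\omega|=1$, and put $U=u\cdot\omega$. If $\phi$ is bounded and rapidly decreasing, then
$$\mathbb E[U^{2j}\phi(a+tU)^2]\le C_\phi(1+t)^{-2j-1},\qquad j=0,1,2.\tag{4}$$
For $t\ge1$, substitute $s=tU$ and bound the density of $U$ by a constant. For $t\le1$ the bound is immediate.

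With $u^\perp=u-U\omega$, the spherical gradient and Laplacian of $h(a+tu\cdot\omega)$ are
$$th'u^\perp\qquad\text{and}\qquad t^2|u^\perp|^2h''-(d-1)tUh'.$$
The vector $u^\perp$ is independent of $(a,U)$. On degrees above $J$, the eigenvalues of the negative Laplacian are at least $(d-1)\rho_J^2$. Rotation invariance and (4) give
$$\|(I-\Pi_J)h(a+u\cdot x)\|^2\le\begin{cases}C_h\,t/\rho_J^2,&h\text{ Lipschitz and }h'\text{ rapidly decreasing},\\ C_h(1+t)^3/\rho_J^4,&h''\text{ Schwartz}.\end{cases}\tag{5}$$

Finally, Mehler's formula, applied conditionally on $a$, gives
$$K_h(t\omega,t\omega')=\sum_{k\ge0}b_k(\omega\cdot\omega')^k,\tag{6}$$
with summable coefficients $b_k\ge0$ that do not depend on $d$. By the Funk–Hecke formula, $(\omega\cdot\omega')^k$ has degree-$\ell$ eigenvalue
$$\frac{k!\,\Gamma(d/2)}{2^k\,((k-\ell)/2)!\;\Gamma((k+\ell+d)/2)}$$
when $k-\ell$ is even and nonnegative, and zero otherwise. The eigenvalues of (6) therefore satisfy $\lambda_{\ell+2}\le\lambda_\ell$ (see also Azevedo and Menegatto, 2014).

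### A.2 Information under adaptive designs

For given inputs, let $G$ be the Gram matrix of $K_{h_1}$, and let $\Sigma$ be the Gram matrix of $K_\theta$ plus $\sigma_\epsilon^2I$.

**Lemma A.1.** *Fix all parameters except $\tau=\tau_1\in[\tau_-,\tau_+]$. For every design and estimator,*
$$\sup_\tau\mathbb E_\tau(\hat\tau-\tau)^2\ge\frac c{1+\sup_\tau\mathbb E_\tau\operatorname{tr}(\Sigma^{-1}G)}.$$

*Proof.* Condition on the independent randomness of the design. Multiplying the successive conditional densities gives the likelihood
$$p_\tau(y)=\det(2\pi\Sigma_\tau)^{-1/2}\exp(-y^\top\Sigma_\tau^{-1}y/2),$$
where the inputs are now functions of $y$. With $v=\Sigma^{-1}y$,
$$\partial_\tau\log p_\tau=\tfrac12v^\top Gv-\tfrac12\operatorname{tr}(\Sigma^{-1}G),\qquad -\partial_\tau^2\log p_\tau=v^\top G\Sigma^{-1}Gv-\tfrac12\operatorname{tr}[(\Sigma^{-1}G)^2].$$

We have $\tau G\preceq\Sigma_\tau$ and $(\tau_-/\tau_+)\Sigma_{\tau_+}\preceq\Sigma_\tau\preceq\Sigma_{\tau_+}$. Hence $p_\tau\le(\tau_+/\tau_-)^{n/2}p_{\tau_+}$, and both derivatives are bounded in absolute value by $C(n+y^\top\Sigma_{\tau_+}^{-1}y)$. Under $p_{\tau_+}$, this quadratic form is the sum of the squared standardized innovations, so it is $\chi_n^2$. We may therefore differentiate $\int p_\tau=1$ twice.

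The first derivative gives $\mathbb E\,v^\top Gv=\mathbb E\operatorname{tr}(\Sigma^{-1}G)$. The second, together with $G\Sigma^{-1}G\preceq G/\tau$, bounds the Fisher information by
$$\tau^{-1}\mathbb E\,v^\top Gv=\tau^{-1}\mathbb E\operatorname{tr}(\Sigma^{-1}G).$$
Average over the independent randomness. The van Trees inequality states that, on an interval of length $b$ with Fisher information at most $I$, the worst-case mean squared error is at least $(I+4\pi^2/b^2)^{-1}$. ∎

### A.3 The limit imposed by noise

**Lemma A.2.** *For any $n$ inputs in $\mathbb R^d$ and any $L\ge0$,*
$$\operatorname{tr}(\Sigma^{-1}G)\le C(D_L+n/\rho_L).$$

*Proof.* Put $\rho=\rho_L$ and $\Phi(x)=h_1(a+u\cdot x)\in L^2$. We construct a subspace $E$ with
$$\dim E\le CD_L,\qquad \sup_{x\in\mathbb R^d}\operatorname{dist}(\Phi(x),E)^2\le C/\rho.\tag{7}$$

**Step 1 (distant inputs).** By (A1), $h_1'$ is Schwartz. Thus (4) gives $\|\partial_t^j\Phi(t\omega)\|^2\le C(1+t)^{-2j-1}$ for $j=1,2$. Integrating the first derivative shows that $\|\Phi(t\omega)-\Phi(\rho\omega)\|^2\le C/\rho$ for $t\ge\rho$. It suffices to treat $t\le\rho$.

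**Step 2 (radial interpolation).** Let $t_k=2^{-k}\rho$ and $k_0=\lfloor\log_2\rho\rfloor$. Cover $[0,\rho]$ by $I_k=[t_{k+1},t_k]$ for $0\le k<k_0$ and $I_{k_0}=[0,t_{k_0}]$. Divide $I_k$ into $\lceil2^{k/4}\rceil$ equal pieces. Linear interpolation in $t$ then has squared error at most
$$C(2^{-k/4}t_k)^4\,t_k^{-5}=C/\rho.$$

**Step 3 (angular truncation).** At each node of $I_k$, apply $\Pi_{J_k}$, where $J_k+1=\lceil2^{-k/2}(L+1)\rceil$. By (3) and (5), the squared error is at most $Ct_k2^k/\rho^2=C/\rho$.

As $\omega$ varies, the truncated features at one node span a space of dimension at most $D_{J_k}$. Since $2^k\le L+1$, (3) gives $D_{J_k}\le2\cdot2^{-k/2}D_L$. The sum of these spaces has dimension at most $C\sum_k2^{-k/4}D_L$. This proves (7).

**Step 4 (the trace).** Orthogonal projection onto $E$ splits $G$ into positive semidefinite matrices $G_E+G_\perp$. Since $\tau_1G_E\preceq\Sigma$, we have $\operatorname{tr}(\Sigma^{-1}G_E)\le\dim E/\tau_1$. Also $\operatorname{tr}(\Sigma^{-1}G_\perp)\le\operatorname{tr}(G_\perp)/\sigma_\epsilon^2\le Cn/\rho$. ∎

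### A.4 The limit imposed by the ReLU component

Let $\mathcal H_R$ be the RKHS of $1+x\cdot x'+K_{h_0}(x,x')$ on $\{|x|\le R\}$.

**Lemma A.3.** *For $1\le m\le M$ and $R\ge1$,*
$$\mathbb E\,\|x\mapsto h_m(a+u\cdot x)\|_{\mathcal H_R}^2\le C_dR^{d-1}.$$
*Consequently, $\operatorname{tr}(\Sigma^{-1}G)\le C_dR^{d-1}$ for any number of inputs in this ball.*

*Proof.* **Step 1 (a norm bound).** Fix a unit vector $e$. Parametrize the bias and weights in the integral defining $K_{h_0}$ as $\xi(b,e+v)$, with $\xi,b\in\mathbb R$ and $v\in e^\perp$. The Jacobian is $|\xi|^d$. Integrating out $\xi$ gives
$$K_{h_0}(x,x')=\iint|b+(e+v)\cdot x|\,|b+(e+v)\cdot x'|\,\pi(b,v)\,db\,dv,$$
where $\pi(b,v)\asymp_d(1+b^2+|v|^2)^{-(d+3)/2}$. By the feature-map description of an RKHS,
$$\Big\|\iint g(b,v)\,|b+(e+v)\cdot x|\,db\,dv\Big\|_{\mathcal H_R}^2\le C_d\iint g^2\,(1+b^2+|v|^2)^{(d+3)/2}\,db\,dv.\tag{8}$$

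**Step 2 (an exact representation).** A smooth dyadic partition in frequency gives $h_m''=\sum_{j\ge0}\phi_j$, with $\phi_j$ real and $\hat\phi_j$ supported in $[-2^j,2^j]$. Every Schwartz seminorm of $\phi_j$ decreases faster than any power of $2^{-j}$. Put
$$H_j(z)=\tfrac12\int|z-s|\phi_j(s)\,ds.$$
Then $h_m-\sum_jH_j$ is affine. Since $H_j''=\phi_j$, the distribution $\hat H_j$ is also supported in $[-2^j,2^j]$.

Fix $a$ and $u=|u|e\ne0$. Choose a real radial Schwartz function $\chi$ on $e^\perp\cong\mathbb R^{d-1}$ with $\hat\chi=1$ on the unit ball. Let
$$\Lambda=1+2^jR|u|,\qquad\chi_\Lambda(v)=\Lambda^{d-1}\chi(\Lambda v).$$
For $|x|\le R$, the function $v\mapsto H_j(a+|u|(e+v)\cdot x)$ has frequencies of norm at most $\Lambda-1$. Convolution with $\chi_\Lambda$ therefore reproduces it. Evaluating at $v=0$ and substituting $s=a-|u|b$ gives
$$H_j(a+u\cdot x)=\iint g(b,v)\,|b+(e+v)\cdot x|\,db\,dv,\qquad g=\tfrac12|u|^2\phi_j(a-|u|b)\chi_\Lambda(v).$$

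**Step 3 (averaging over neurons).** The region $|b|>R|e+v|$ contributes an affine function on the ball. Its norm is at most
$$\iint|g|\,(|b|+|e+v|)\,db\,dv\le C_d\int|\phi_j(s)|(|a-s|+|u|)\,ds.$$

On the remaining region, $1+b^2+|v|^2\le(1+|v|^2)(1+\min(b^2,R^2))$. By (8), its contribution has squared norm at most
$$C_d\big(1+(2^jR|u|)^{d-1}\big)\,|u|^3\int\phi_j(s)^2\Big[1+\min\Big(\frac{|a-s|}{|u|},R\Big)^{d+3}\Big]ds.$$
Expand the first factor. Against its term $1$, bound the power of the minimum by $R(|a-s|/|u|)^{d+2}$. Against its other term, bound it by $(|a-s|/|u|)^{d+3}$.

The only negative powers of $|u|$ that result are $|u|^{1-d}$ and $|u|^{-1}$, and both have finite expectation for $d\ge2$. As $R\le R^{d-1}$, the expectation of the last display is at most
$$C_d\,2^{j(d-1)}R^{d-1}\int\phi_j(s)^2(1+|s|)^{d+3}ds.$$
Summing over $j$ by Minkowski's inequality, and adding the affine parts, proves the first assertion.

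**Step 4 (the trace).** The matrix $\Sigma$ dominates a constant multiple of the Gram matrix of $\mathcal H_R$. Hence the vector $\mathbf h=(h_1(a+u\cdot x_i))_i$ satisfies $\mathbf h^\top\Sigma^{-1}\mathbf h\le C\|h_1(a+u\cdot x)\|_{\mathcal H_R}^2$. Take expectations and use $G=\mathbb E\,\mathbf h\mathbf h^\top$. ∎

### A.5 Identification by finitely many stencils

For a stencil $\nu=\sum_pc_p\delta_p$, put
$$F_m(a,s,v)=\sum_pc_p\,h_m(a+p_1s+p_2v).$$
This function is locally Lipschitz, and almost everywhere
$$|F_m|+|\nabla F_m|\le C_\nu(1+|a|+|v|)^C(1+|s|)^{-3}.\tag{9}$$
It suffices to check this for a second difference. For $m\ge1$, that difference equals
$$\int_{-1}^1(1-|t|)(q_1s+q_2v)^2\,h_m''\big(a+(p+tq)\cdot(s,v)\big)\,dt,$$
where $p_1+tq_1$ is bounded away from zero and $h_m''$ is Schwartz. For $m=0$, the difference is Lipschitz and homogeneous, and it vanishes unless $|s|\le C_\nu(|a|+|v|)$.

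Stencils annihilate affine functions. With $v\sim\mathcal N(0,\sigma_u^2)$ independent of $a$, the substitution $s=ru_1$ therefore gives
$$S_r^\nu(\psi):=\operatorname{Var}V(Q)=\sum_{m=0}^M\frac{\tau_m}{\sqrt{2\pi}\,\sigma_u}\int e^{-s^2/(2r^2\sigma_u^2)}\,\mathbb E F_m(a,s,v)^2\,ds.$$
This does not depend on $d$. Let $S^\nu$ be the same expression without the exponential. Differentiating the Gaussian densities and using (9) shows that $S_r^\nu\to S^\nu$ in $C^1(\Psi)$ as $r\to\infty$.

**Lemma A.4.** *There are finitely many stencils for which the vector $S=(S^\nu)_\nu$ satisfies $|S(\psi)-S(\psi')|\ge c|\psi-\psi'|$ on $\Psi$.*

*Proof.* Let $\mathsf D$ be a functional on $C^1(\Psi)$ of the form $g\mapsto g(\psi')-g(\psi)$ or $g\mapsto\partial_eg(\psi)$. Suppose that $\mathsf DS^\nu=0$ for every stencil. In Steps 1–3 we show that $\mathsf D=0$. Write $\sigma=\sigma_a$ and $\zeta=\sigma_u/\sigma_a$.

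**Step 1 (the kink).** Take the second difference with $p=(1,0)$ and $q=\delta e_2$ or $q=\delta e_1$. Then $F_0$ equals $2(\delta|v|-|a+s|)_+$ or $2(\delta|s|-|a+s|)_+$, respectively. The integrals $\int F_0^2\,ds$ are $\frac83\delta^3|v|^3$ and $c_\delta|a|^3$, where $c_\delta\sim\frac83\delta^3$.

The terms with $m\ge1$ contribute $O(\delta^4)$ in $C^1(\Psi)$. Thus $\delta^{-3}S^\nu$ converges in $C^1$ to a positive multiple of $\tau_0\sigma_u^2$ or of $\tau_0\sigma_u^2\zeta^{-3}$. It follows that
$$\mathsf D(\tau_0\sigma_u^2)=\mathsf D\zeta=0.\tag{10}$$
By homogeneity, the $m=0$ term of any $S^\nu$ is a $C^1$ function of these two quantities. So $\mathsf D$ annihilates that term, and hence also the sum of the terms with $m\ge1$.

**Step 2 (the smooth terms).** Define
$$\Gamma^\tau=\sum_{m\ge1}\tau_m\Gamma_m,\qquad\Gamma_\psi(z,z')=\sigma^4\,\Gamma^\tau(\sigma z,\sigma z').$$
Polarize the smooth part of $S^\nu$ in $\nu$. Apply it to the second differences with step $\delta e_2$ centered at $p$ and at $(1,0)$, where $p_1\ne0$. After division by $\delta^4$, the limit in $C^1(\Psi)$ is
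$$\frac{\zeta^3}{2\sqrt{2\pi}}\int\mathbb E\big[B^4\,\Gamma_\psi(A+p_1s+\zeta p_2B,\ A+s)\big]\,ds,$$
with $A,B$ independent standard normals. Here we rescaled $s$ by $\sigma$ and symmetrized under $(A,B,s)\mapsto-(A,B,s)$.

Put $\Omega=\mathsf D\Gamma_\psi$, an even Schwartz function on $\mathbb R^2$. The function
$$g(z)=\int\mathbb E\,\Omega(A+p_1s+z,\ A+s)\,ds$$
is even, bounded, continuous and integrable. By (10), $\zeta$ can be held fixed when applying $\mathsf D$. Varying $p_2$ gives
$$\int_0^\infty z^4g(z)e^{-tz^2}dz=0\qquad\text{for all }t>0.$$
Uniqueness of Laplace transforms yields $g=0$. On the other hand,
$$\hat g(\xi)=e^{-(p_1-1)^2\xi^2/2}\,\hat\Omega(\xi,-p_1\xi).$$
Thus $\hat\Omega$ vanishes on a dense set, and $\mathsf D\Gamma_\psi=0$.

**Step 3 (separating scale from weights).** Let $\mathcal E$ be the span of the functions $h_m''(\pm z)$, $m\ge1$. It is nonzero and finite-dimensional. Since all $\tau_m>0$, the positive operator on $L^2(\mathbb R)$ with kernel $\Gamma^\tau$ has range $\mathcal E$. Hence $\Gamma^\tau=\sum_i\varphi_i\otimes\varphi_i$ for some basis $(\varphi_i)$ of $\mathcal E$.

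Suppose first that $\mathsf D$ is a difference. Comparing ranges in $\Gamma_\psi=\Gamma_{\psi'}$ shows that $\mathcal E$ is invariant under dilation by $\sigma'/\sigma$ and by its inverse. If $\sigma'\ne\sigma$, iteration contradicts the equivalence of the $L^2$ and supremum norms on $\mathcal E$.

Suppose next that $\mathsf D$ is a derivative, denoted by a dot. Then
$$\frac{\dot\sigma}\sigma\,(4+z\partial_z+z'\partial_{z'})\Gamma^\tau+\Gamma^{\dot\tau}=0.$$
Project onto $\mathcal E^\perp$ in the first variable. If $\dot\sigma\ne0$, we obtain $z\varphi_i'\in\mathcal E$ for every $i$. Then $z\partial_z$ has an eigenfunction in the complexification of $\mathcal E$. On each half-line this eigenfunction is a multiple of a complex power of $|z|$, which is impossible for a nonzero Schwartz function.

In both cases $\mathsf D\sigma=0$. Now (A2) gives $\mathsf D\tau_m=0$ for $m\ge1$, and (10) gives $\mathsf D\sigma_u=\mathsf D\tau_0=0$. Thus $\mathsf D=0$.

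**Step 4 (compactness).** The triples $(\psi,e,b)$ with $|e|=1$, $b\ge0$ and $\psi,\psi+be\in\Psi$ form a compact set. At each triple, the continuous function
$$(\psi,e,b)\mapsto\int_0^1\partial_eS^\nu(\psi+tbe)\,dt$$
is nonzero for some $\nu$, by Steps 1–3. A finite subcover supplies the stencils and the constant. ∎

### A.6 Proof of Proposition 4.1

We first show that low harmonics cannot concentrate near an equator.

**Lemma A.5.** *If $Y$ has degree at most $L$ on $S^{d-1}$ and $0<\eta\le\frac12$, then*
$$\int_{|\omega_1|\le\eta}Y^2\le7\eta\sqrt d\,\rho_L\int Y^2.$$

*Proof.* Normalize $\|Y\|_2=1$, so that $\|\nabla Y\|_2\le\sqrt d\,\rho_L$. For Lipschitz $\chi$, the divergence theorem applied to $Y^2\chi(\omega_1)\nabla\omega_1$ gives
$$\int Y^2\chi'(\omega_1)(1-\omega_1^2)=(d-1)\int Y^2\omega_1\chi(\omega_1)-2\int Y\chi(\omega_1)\,\nabla Y\cdot\nabla\omega_1 .$$
With $\chi(s)=s$, this yields $d\|\omega_1Y\|_2^2\le1+2\|\omega_1Y\|_2\|\nabla Y\|_2$. Hence $\|\omega_1Y\|_2\le3\rho_L/\sqrt d$.

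Now take $\chi(s)=\max(-\eta,\min(s,\eta))$. The right side is at most $5\eta\sqrt d\,\rho_L$, and the left side is at least $\frac34\int_{|\omega_1|\le\eta}Y^2$. ∎

Fix the stencils of Lemma A.4. They annihilate the affine component of $f$, which we discard. For each stencil write $V=V_{\le}+V_{>}$, according to $f=\Pi_Lf+(I-\Pi_L)f$.

**Step 1 (the mean).** For unit vectors $\omega,\omega'$ and harmonics $Y,Y'$ of different degrees,
$$\int Y(Q\omega)Y'(Q\omega')\,dQ=0.$$
Indeed, the conditional mean of $Y'(Q\omega')$ given $Q\omega$ is a multiple of $Y'(Q\omega)$. Thus $V_\le\in\mathcal L$ and $V_>\perp\mathcal L$. Independence of the errors gives
$$\mathbb E[T^\nu\mid f]=\|V_>\|_{L^2(O(d))}^2.$$

Let $(A,W)$ be standard normal in $\mathbb R\times\mathbb R^d$, and put
$$\mathbf F_m=\sqrt r\,F_m(\sigma_aA,\ r\sigma_uW_1,\ \sigma_uW_2).$$
By Appendix A.1, with $\Pi_L$ acting on the direction of $W$,
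$$\mu^\nu(\psi)=S_r^\nu(\psi)-\sum_{m=0}^M\tau_m\|\Pi_L\mathbf F_m\|^2.\tag{11}$$

**Step 2 (choice of $\kappa$).** By (9), the map $\psi\mapsto\mathbf F_m\in L^2$ is bounded and Lipschitz, uniformly in $r$ and $d$. For the derivative in $\sigma_u$, note that the extra factor $s$ still leaves decay $(1+|s|)^{-2}$.

Let $\mathcal A=\{|W_1|\le\eta|W|\}$, with $\eta=1/(\sqrt{\kappa d}\,\rho_L)$. Lemma A.5 and duality give
$$\|\Pi_L(1_{\mathcal A}\mathbf F_m)\|^2\le7\kappa^{-1/2}\|\mathbf F_m\|^2.$$
Outside $\mathcal A$ we have $r|W_1|>\sqrt\kappa\,\Xi$, where $\Xi=|(W_2,\dots,W_d)|/\sqrt d$. Integrating first in $W_1$ and using (9),
$$\|1_{\mathcal A^c}\mathbf F_m\|^2\le C\,\mathbb E\big[(1+|A|+|W_2|)^C(1+\sqrt\kappa\,\Xi)^{-5}\big].$$
The chi-square bound $\mathbb P(\chi_k^2\le k\epsilon)\le(e\epsilon)^{k/2}$ shows that $\mathbb P(\Xi\le\epsilon)\to0$ as $\epsilon\to0$, uniformly in $d\ge2$. By Cauchy–Schwarz, the last display tends to zero as $\kappa\to\infty$.

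Hence $\|\Pi_L\mathbf F_m\|\to0$ as $\kappa\to\infty$, uniformly in $d,L,\psi$. Since
$$\big|\|\Pi_L\mathbf F\|^2-\|\Pi_L\mathbf F'\|^2\big|\le\|\mathbf F-\mathbf F'\|\,(\|\Pi_L\mathbf F\|+\|\Pi_L\mathbf F'\|),$$
the Lipschitz constant of the sum in (11) also tends to zero uniformly. So does that of $S_r-S$, because $r\ge\kappa$. By Lemma A.4, we can fix $\kappa$ so that, for all $d$ and $L$,
$$|\mu(\psi)-\mu(\psi')|\ge c|\psi-\psi'|.$$
It follows that $|\hat\psi-\psi|\le C|T-\mu(\psi)|$. It remains to bound $\operatorname{Var}T^\nu$.

**Step 3 (sampling error).** Given $f$, the first term of $T^\nu$ is an average of independent variables, and the second is a U-statistic of order two. Hoeffding's variance formula bounds $\mathbb E\operatorname{Var}(T^\nu\mid f)$ by
$$\frac CN\mathbb E[(V_1V_1')^2]+\frac CN\mathbb E[V_1^2V_\le(Q_1)^2]+\frac C{N^2}\mathbb E[Z(Q_1,Q_2)^2V_1^2V_2^2].$$
Given the rotations, $V_1,V_1',V_2$ and $V_\le(Q_1)$ are centered Gaussians of variance at most $C$. This includes the noise, whose variance is at most $Cr/\lceil\rho_L\rceil$. Also $\mathbb EZ(Q_1,Q_2)^2=\dim\mathcal L\le CD_L$. Therefore
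$$\mathbb E\operatorname{Var}(T^\nu\mid f)\le C(1/N+D_L/N^2).\tag{12}$$

**Step 4 (fluctuation of the realization).** Let $\lambda_\ell(t)$ be the degree-$\ell$ eigenvalue of $\sum_m\tau_mK_{h_m}$ on the sphere of radius $t\le C\rho_L$. Put $J=\lfloor L/2\rfloor$, so that $\rho_J\ge\rho_L/2$.

The function $|z|$ is the sum of a compactly supported Lipschitz function and a function with Schwartz second derivative. Thus (5) applies to every component and gives
$$\sum_{j>J}d_j\lambda_j(t)\le C/\rho_L.$$
For $\ell\ge L+1$, monotonicity of $d_j$ and (3) give
$$\sum_{J<j\le\ell,\ j\equiv\ell\ (\mathrm{mod}\ 2)}d_j\ \ge\ \tfrac12(D_{L+1}-D_J)\ \ge\ \tfrac14D_{L+1}.$$
Since $\lambda_{j+2}\le\lambda_j$, we conclude that $\lambda_\ell(t)\le C/(\rho_LD_{L+1})$ for all $\ell>L$.

Let $\mathcal C$ be the covariance operator of $V_>$ in $L^2(O(d))$. Composition with $Q\mapsto Qx_p/|x_p|$ is an isometry from $L^2(S^{d-1})$. The triangle inequality for standard deviations therefore gives
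$$\|\mathcal C\|_{\rm op}\le r\Big(\sum_p|c_p|\Big)^2\max_p\sup_{\ell>L}\lambda_\ell(|x_p|)\le C/D_{L+1}.$$
Also $\operatorname{tr}\mathcal C\le S_r^\nu\le C$. Since $V_>$ is Gaussian,
$$\operatorname{Var}\mathbb E[T^\nu\mid f]=2\operatorname{tr}(\mathcal C^2)\le C/D_{L+1}.$$
Adding (12) and summing over the stencils proves the proposition. ∎

### A.7 Proof of Theorem 2.1

**Step 1 (the size of $r_*$).** The standard bounds $(k/j)^j\le\binom kj\le(ek/j)^j$ give, with absolute constants,
$$\rho_L^2\asymp L,\quad\log(\rho_LD_L)\asymp L\log(ed/L)\qquad(1\le L\le d),$$
$$\rho_L\asymp L/\sqrt d,\quad(\rho_LD_L)^{1/d}\asymp L/d\qquad(L\ge d).$$
Inverting these relations gives (2); both expressions there have order $\sqrt d$ when $\log n\asymp d$. In fixed dimension, $D_L\asymp_d\rho_L^{d-1}$ and $r_*\asymp_dn^{1/d}$.

**Step 2 (lower bounds).** Since $1\le D_{L_*}\le n/r_*$, Lemmas A.1 and A.2 give the lower bound $cr_*/n$ for every design. For designs in the ball of radius $R$, Lemmas A.1 and A.3 give $c_dR^{-(d-1)}$. Together they prove both lower bounds, and only $\tau_1$ was varied.

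**Step 3 (upper bounds).** Let $k$ be the total number of stencil points. The design uses at most $4kN\rho_L$ observations, in a ball of radius $C_0\rho_L$.

For $L\le L_*$, take $N=\lfloor n/(4k\rho_L)\rfloor$. If $N\ge2$, then $N\ge n/(8k\rho_L)\ge D_L/(8k)$, and Proposition 4.1 gives
$$\mathcal R(n,d,C_0\rho_L)\le C\Big(\frac{\rho_L}n+\frac1{D_{L+1}}\Big).\tag{13}$$
If $N<2$, then $\rho_L/n>1/(8k)$, and a constant estimator gives (13).

For $L=L_*$, maximality and (3) give $1/D_{L+1}<\rho_{L+1}/n\le2r_*/n$. This proves (i).

For (ii), a constant estimator suffices if $R<C_0$. Otherwise choose the largest $L\le L_*$ with $C_0\rho_L\le R$. Then $\rho_L\asymp_d\min(R,n^{1/d})$, and the right side of (13) is at most $C/D_L\le C_d\rho_L^{-(d-1)}$. ∎

### A.8 Proofs for Section 3

We use two classical facts (Bogachev, 1998). Two Gaussian measures are either equivalent or mutually singular. A translation by an element of the RKHS gives an equivalent measure, and hence so does adding an independent random element of the RKHS.

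**Proof of Theorem 3.1.** Put $\beta_a=\tau_0\sigma_a^2$, $\beta_u=\tau_0\sigma_u^2$ and $\gamma=\min(\gamma_0,\gamma_1,\gamma_0',\gamma_1')$.

**Step 1 (equivalence).** By homogeneity, $\tau_0K_{h_0}$ depends only on $(\beta_a,\beta_u)$. If these pairs agree, then
$$K^\circ=\gamma(1+x\cdot x')+\tau_0K_{h_0}$$
is the same kernel for both parameters. Enclose $\mathcal X$ in a ball of radius $R\ge1$. On this ball, the RKHS of $K^\circ$ is $\mathcal H_R$ with an equivalent norm.

By Lemma A.3, for $m\ge1$ the second-moment operator of $h_m(a+u\cdot x)$ on $\mathcal H_R$ has finite trace. So the GP with kernel $K_{h_m}$ is a random element of $\mathcal H_R$. The same holds for the remaining affine component. Both laws are therefore equivalent to $\mathcal{GP}(0,K^\circ)$.

If $\psi=\psi'$, apply the same argument on $\mathbb R^d$ with $K^\circ=\gamma(1+x\cdot x')+\sum_m\tau_mK_{h_m}$. Only affine functions are then added.

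**Step 2 (singularity).** The interior of $\mathcal X$ contains a nondegenerate segment $\{t\omega:t\in I\}$, with $|\omega|=1$ and $I\subset(0,\infty)$. The mean-square derivative of the $h_0$ component along this segment has feature $\sqrt{\tau_0}\,U\operatorname{sign}(a+tU)$.

Increments of this feature over disjoint intervals have disjoint supports. The derivative thus has independent Gaussian increments, with variance density
$$4\tau_0\,\mathbb E\big[|U|^3\varphi_{\sigma_a}(tU)\big]=\frac{8(\beta_a\beta_u)^{3/2}}{\pi(\beta_a+\beta_ut^2)^2},$$
where $\varphi_{\sigma_a}$ is the density of $a$. The derivatives of the other components are Lipschitz in mean square.

Consequently, the dyadic quadratic variation of $\partial_tf(t\omega)$ on each subinterval converges in probability to the integral of this density. Equivalent laws must therefore have the same density. Its shape determines $\beta_a/\beta_u$, and its size then determines both numbers.

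On $\mathbb R^d$, Theorem 2.1 supplies a consistent estimator of $\psi$. Run it with the same noise variance under both laws. Equivalent measures preserve limits in probability, so equivalence forces $\psi=\psi'$. ∎

**Proof of Corollary 3.2.** Under any design, an estimator is a function of $f$, the errors and independent randomness. A consistently estimable kernel parameter must therefore be constant on the equivalence classes of Theorem 3.1.

Each of the six parameters can vary while $\sigma_v^2(1-w)(1-\alpha)^2(\sigma_a^2,\sigma_u^2)$ stays fixed. This proves (i).

With $\psi$ fixed, $\sigma_b^2$ and $\alpha$ can still vary, and
$$\sigma_v^2=\tau_1+\frac{4\tau_0}{(1-\alpha)^2},\qquad w=\frac{\tau_1}{\sigma_v^2}$$
vary with $\alpha$. This proves (ii).

For known $\alpha$, the weight $w$ is a Lipschitz function of $\psi$. It is also bi-Lipschitz in $\tau_1$ when the other coordinates of $\theta$ are fixed. A short segment of this kind lies in the reduced model. Both bounds therefore transfer, proving (iii). ∎

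**Proof of Proposition 3.3.** (i) Fix $\sigma_a,\sigma_u$. The coefficients of $K_\theta$ in the expansion (6) are linear in $(\tau,\gamma_0,\gamma_1)$ and independent of $d$.

Choose a unit direction $\dot\tau\in\mathbb R^{M+1}$ that leaves the $M$ coefficients of orders $2,\dots,M+1$ unchanged. Choose $\dot\gamma_0,\dot\gamma_1$ to cancel the changes in orders $0,1$. Choose the change in $\sigma_\epsilon^2$ to cancel the change on the diagonal. Along a short segment in this direction through the center of $\Theta$,
$$\dot\Sigma_{ii}=0,\qquad|\dot\Sigma_{ij}|\le C_R|\omega_i\cdot\omega_j|^{M+2},\qquad\omega_i=x_i/R.$$
Since $\mathbb E|\omega_1\cdot\omega_2|^{2M+4}\le Cd^{-M-2}$, the Fisher information satisfies
$$\tfrac12\,\mathbb E\operatorname{tr}[(\Sigma^{-1}\dot\Sigma)^2]\le C\,\mathbb E\|\dot\Sigma\|_F^2\le C_R\,n^2d^{-M-2}.$$
The van Trees inequality gives the claim.

(ii) By Lemma A.3,
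$$\mathbb E\operatorname{tr}(\Sigma^{-1}G)\le C_d\,\mathbb E\big(1+\max_i|x_i|\big)^{d-1}\le C_d(\log n)^{(d-1)/2}.$$
Apply Lemma A.1. ∎

**Remark A.6 (Necessity of (A2)).** Suppose that $\sum_{m\ge1}c_m\Gamma_m=0$ with $(c_m)\ne0$. Differentiating $\sum_mc_mK_{h_m}$ twice in $x$ and twice in $x'$ gives
$$\tfrac12\,\mathbb E\Big[u_iu_ju_ku_l\sum_mc_m\Gamma_m(a+u\cdot x,\ a+u\cdot x')\Big]=0.$$
By Taylor's formula, this kernel has rank at most $2(d+1)$. A small change of the weights in the direction $(c_m)$ thus gives two covariance kernels that dominate each other up to constants and differ by finite rank. Such Gaussian laws are equivalent by the Feldman–Hájek theorem, so $\psi$ has no consistent estimator under any design.
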